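# WHEN EVENT-DRIVEN COMMUNICATION PAYS: REGRET–COMMUNICATION LAWS FOR DISTRIBUTED BAYESIAN OPTIMIZATION OF DRIFTING GAUSSIAN PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In *distributed Bayesian optimization* (DBO), agents on a graph optimize a common black-box function, and event-driven triggers are used to save messages. We ask how much they can save. Our objective is a Gaussian process on $[0,1]^d$ with a Matérn-$\nu$ or squared exponential ($\nu=\infty$) kernel. It undergoes Markov drift at a known small rate $\epsilon$ and is observed in Gaussian noise. Suppose that agents may send $\rho\ge\sqrt\epsilon$ messages each per step on average, and that this budget, rather than the network, is the bottleneck. Up to logarithmic factors, the optimal regret per agent and step is then $\epsilon/\rho$ for data-independent schedules and $(\epsilon/\rho)^\alpha$ for event-driven algorithms. Here $\alpha=2$ for $\nu\le4/3$, $\alpha=\nu/(2\nu-2)$ for $4/3\le\nu\le2$, and $\alpha=1$ for $\nu\ge2$. A polynomial gain is possible exactly when $\nu<2$. The lower bounds allow messages of unlimited length and inference from silence. For $\nu\le1$ and $\nu\ge2$, we determine the optimal regret up to logarithmic factors for every connected graph, communication speed and budget.

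## 1 INTRODUCTION

Bayesian optimization (BO) models an expensive function as a *Gaussian process* (GP) and uses the model to choose evaluations. Agents that face the same function can share the cost of exploring it, but they must communicate to do so. Anonymous (n.d.) formulated this problem for a fully distributed *multi-agent system* (MAS) and proposed ZGS-ED-DLCB. Its agents agree on surrogate weights through an event-driven zero-gradient-sum iteration, following Chen & Ren (2016). That work analyzes the convergence of the weights and reports communication savings above 60%.

The effect of such triggers on regret was left open. The regret bound stated there, $\tilde O(\max\{\sqrt T,T\epsilon^{1/6}\})$, is quoted from the single-agent theory of drifting GPs (Bogunovic et al., 2016). It involves neither the number of agents, nor the graph, nor the triggering frequency. The drifting model is a natural place to study all three, because information expires and communication can never stop.

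The first challenge is to decide whether triggering improves the *order* of the regret. For scalar Brownian motion with quadratic loss, it gains only a factor of three over periodic sampling (Åström & Bernhardsson, 2002). The maximizer of a GP behaves differently, since it can stay nearly still and then jump. The second challenge is to bound all protocols from below. One message may contain a whole model, silence carries information, and an agent keeps learning between messages.

For one agent and the squared exponential (SE) kernel, Bogunovic et al. (2016) prove per-step bounds $\Omega(\epsilon)$ and $\tilde O(\epsilon^{1/6})$. Mandl & Kekkonen (2026) improve the latter to $\tilde O(\epsilon^{1/4})$. Bardou & Thiran (2025) treat general temporal kernels, and Brunzema et al. (2022) use triggers to reset one agent's data. Cooperative kernel bandits have been studied for static objectives (Dubey & Pentland, 2020; Pavlovic et al., 2024; Zerefa et al., 2024). None of these works gives a trade-off between regret and messages under drift.

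Our contributions, for the model of Section 2 and up to powers of $\log(1/\epsilon)$, are as follows:

- We determine the optimal regret of event-driven and of time-driven DBO for every smoothness $\nu$, when the budget $\rho\ge\sqrt\epsilon$ is the bottleneck (Theorem 1). The event-driven exponent has transitions at $\nu=4/3$ and $\nu=2$.
- We give an algorithm that attains these rates. Its trigger watches the diameters of the sets of plausible maximizers.
- For $\nu\notin(1,2)$, we determine the optimal regret on every connected graph and at every budget (Theorem 2 and Corollary 1). The graph enters only through the sizes of its balls.

## 2 PRELIMINARIES AND BACKGROUND

### 2.1 DRIFTING GAUSSIAN PROCESSES

Let $\mathcal X=[0,1]^d$, with the maximum norm $|\cdot|$. The kernel $k$ has $k(x,x)=1$. It is either a Matérn kernel with smoothness $\nu\in(0,\infty)$ or the SE kernel, for which we put $\nu=\infty$. For independent $g_t\sim\mathcal{GP}(0,k)$, the objective evolves as

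$$f_1=g_1,\qquad f_{t+1}=\sqrt{1-\epsilon}\,f_t+\sqrt\epsilon\,g_{t+1}.\tag{1}$$

Every $f_t$ has law $\mathcal{GP}(0,k)$. We maximize, which is equivalent to minimizing by symmetry. Write

$$\operatorname{gap}_t(x)=\max f_t-f_t(x),\qquad S_\Delta(g)=\{x:g(x)\ge\max g-\Delta\}.$$

The exponents used below are

$$a=\min\{\nu,1\},\quad b=\min\{\nu,2\},\quad\gamma=\frac ba,\quad \alpha=\min\Big\{2,\frac{\gamma}{2\gamma-2}\Big\},\quad\beta=\frac{\gamma}{4\gamma-2},$$

with $\alpha=2$ when $\gamma=1$.

Positive constants $c,C$ depend only on $k$, $d$ and the noise level, and $\epsilon$ is smaller than such a constant. Put $L=\log(1/\epsilon)$. We write $A\lesssim B$ if $A\le L^CB$, and $A\approx B$ if also $B\lesssim A$. Hidden factors never depend on the network or the budget.

### 2.2 DISTRIBUTED BAYESIAN OPTIMIZATION (DBO)

**Problem Formulation.** There are $N$ agents on a connected undirected graph $G$. They know $G$ and the model, and share a clock. At step $t$, agent $v$ queries $x_t^v$ and observes $f_t(x_t^v)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$ is fixed. Then $K\ge1$ sub-iterations follow, in each of which agents may send messages to neighbors.

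A *message* is one transmission, of any length, to one neighbor. On graphs of bounded degree, counting broadcasts instead changes only constants. An agent acts on its own observations, the messages it has received with their arrival times, and a random seed that may be shared.

**Regret and Triggering Frequency.** These are, respectively,

$$\limsup_{T\to\infty}\frac1{NT}\sum_{v}\sum_{t\le T}\mathbb E\operatorname{gap}_t(x_t^v)\qquad\text{and}\qquad\limsup_{T\to\infty}\frac{\mathbb E[\text{messages in steps }1,\dots,T]}{NT}.$$

For $\rho>0$, let $R_{\rm ED}(\rho)$ be the infimum of the regret over all algorithms with frequency at most $\rho$. This class includes every event-driven mechanism. Let $R_{\rm TD}(\rho)$ be the infimum over the *time-driven* ones, whose message schedule depends on the seed alone.

**Cooperation Radius.** Let $B(v,\tau)$ be the set of agents within $K\tau$ hops of $v$. Define

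$$\tau_v=\min\Big\{\tau\in\mathbb Z_+:\Big(\frac{\epsilon}{|B(v,\tau)|}\Big)^{\beta}\le\epsilon\tau\Big\},\qquad r_G=\frac{\epsilon}{N}\sum_v\tau_v.\tag{2}$$

The radius $\tau_v$ balances the value of more collaborators against the age of their data. Always $\epsilon\le\epsilon\tau_v\le2\epsilon^\beta$. If $K\ge\operatorname{diam}G$, then $r_G$ is within a factor of two of $\epsilon+(\epsilon/N)^\beta$.

## 3 DIAMETER-TRIGGERED DISTRIBUTED ELIMINATION (DT-DE)

DT-DE is run by a group of $n$ agents. They are spanned by a tree on which a sum can be collected and returned within $D\in\mathbb Z_+$ steps. App. F divides a general MAS into such groups. The input is a target regret $r$ with

$$\max\{\epsilon D,(\epsilon/n)^\beta\}\le r\le1,\tag{3}$$

and we put $\lambda=r^{1+1/\alpha}/\epsilon$.

The algorithm restarts phased elimination (see Li & Scarlett, 2022) at data-dependent times. It uses two powers of $L$: the number $P$ of Lemma 1, and a number $\kappa$ fixed in App. D. Phase $j\ge0$ has accuracy $\Delta_j=4P2^{-j}$ and a compact active set $A_j$.

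### 3.1 LOCAL POLYNOMIAL SURROGATES

For a Matérn kernel, let $\Pi$ be the polynomials of degree at most $\lfloor\nu\rfloor$, and put $M=\dim\Pi$. Partition $\mathcal X$ into cubic cells of side $h_j$, the largest number $2^{-i}\le1$ with $4(M+1)Ph_j^\nu\le\Delta_j$. For the SE kernel, use a single cell and degree $\lceil L^2\rceil$.

In each cell meeting $A_j$, choose at most $M$ nodes $z$ in the closure of the intersection such that, on that intersection,

$$p(x)=\sum_zc_z(x)p(z)\quad\text{for all }p\in\Pi,\qquad |c_z(x)|\le1.\tag{4}$$

To obtain them, take a basis of the restricted polynomial space, maximize the absolute value of its evaluation determinant, and apply Cramer's rule. This is a barycentric spanner (Awerbuch & Kleinberg, 2008).

Let $\mathcal N_j$ list all the nodes. A weight vector $W\in\mathbb R^{\mathcal N_j}$ defines, cell by cell, the surrogate $\hat f_j=\sum_zc_zW_z$.

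### 3.2 EVENT-DRIVEN MECHANISM

The sample size, length and safety horizon of phase $j$ are

$$m_j=\Big\lceil\frac{\kappa^2M^4P^2L^2}{\Delta_j^2}\Big\rceil,\qquad T_j=D+D\Big\lceil\frac{m_j/n+\lambda/\Delta_j}{D}\Big\rceil,\qquad U_j=2L^2T_j.$$

A phase is *short* if $T_j=2D$ and *long* otherwise. The trigger function is

$$H_j=\max_{1\le i\le j}\Big\{4P\sqrt{\epsilon U_j}\,(\operatorname{diam}A_i)^a-\Delta_i\Big\}.\tag{5}$$

It is positive when drift could overturn a comparison at some level. Nearby points drift together, so small active sets permit long silences.

### 3.3 DT-DE ALGORITHM DESCRIPTION

Each *epoch* starts in phase $0$ with $A_0=\mathcal X$. During the first $T_j-D$ steps of phase $j$, a predetermined set of $m_j$ queries are *probes*. Each probe is made at an independent uniform node of $\mathcal N_j$.

All other queries are made at the *incumbent* $\bar x_t$. In a long phase, this is the lexicographically first point of $A_j$. In a short phase, it is the first point of the last active set computed in the previous epoch, or the origin if there is none.

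**Stage 1: Reach consensus on the weights.** Agent $v$ sets $W_z^v$ to $|\mathcal N_j|/m_j$ times the sum of its probe observations at $z$. In the last $D$ steps of the phase, the group computes $W=\sum_vW^v$ on its tree, using $2(n-1)$ messages.

**Stage 2: Eliminate and test the trigger.** Every agent computes

$$A_{j+1}=\text{closure of }\Big\{x\in A_j:\hat f_j(x)\ge\sup_{A_j}\hat f_j-3\Delta_j\Big\}.\tag{6}$$

A new epoch starts if $H_{j+1}>0$, if $\Delta_{j+1}<\epsilon$, or if $A_{j+1}$ meets more than $\kappa$ cells of its grid. Otherwise phase $j+1$ starts.

Each message contains at most $\kappa M\lesssim1$ numbers.

## 4 THEORETICAL RESULTS

### 4.1 REGRET ANALYSIS OF DT-DE

**Lemma 1.** There is $P=L^C$ such that $g\sim\mathcal{GP}(0,k)$ is *regular* with probability at least $1-\epsilon^{20}$. This means that, for all $x,y\in\mathcal X$:

(a) $|g(x)|\le P$ and $|g(x)-g(y)|\le P|x-y|^a+\epsilon^{20}$.

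(b) If $\nu>1$, then $|\nabla g(x)-\nabla g(y)|\le P|x-y|^{b-1}+\epsilon^{20}$.

(c) For a Matérn kernel, on every cube of side $h$ in $\mathcal X$, the function $g$ is within $Ph^\nu+\epsilon^{20}$ of a member of $\Pi$. For the SE kernel, $g$ is within $\epsilon^{20}$ of a member of $\Pi$ on $\mathcal X$.

**Lemma 2.** Let $g\sim\mathcal{GP}(0,k)$ and $\Delta\ge\epsilon^{10}$.

(a) For $0<\ell\le1$, $\ \Pr(\operatorname{diam}S_\Delta(g)\ge\ell)\lesssim\Delta/\ell^{\,b}$.

(b) For a Matérn kernel, let $1/h\in\mathbb Z_+$ and $h^\nu\ge L\Delta$. With probability at least $1-\epsilon^{20}$, the set $S_\Delta(g)$ meets at most $L^2$ grid cells of side $h$.

Localization near the maximizer is familiar for smooth sample paths (de Freitas et al., 2012; Scarlett, 2018). Here we also need rough paths, and the probabilities of rare near-ties.

**Lemma 3.** Under (3), the regret of DT-DE and the long-run average of $\mathbb E\operatorname{gap}_t(\bar x_t)$ are both $\lesssim r$. The long-run expected number of phases per step is $\lesssim\epsilon r^{-1/\alpha}$.

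Apps. B–D prove these lemmas.

### 4.2 LIMITS OF ALL ALGORITHMS

Let $\mathcal F_s$ be generated by the seed, by $f_1,\dots,f_s$, and by all noise up to step $s$.

A *window* consists of an agent $v$, an integer $1\le\tau\le1/\epsilon$, a time $t>\tau$, and a deterministic set $\mathcal C$ of agent–time pairs $(u,s)$ with $t-\tau<s<t$. Put $\eta=\sqrt{\epsilon\tau}$.

A *virtual run* chooses the queries indexed by $\mathcal C\cup\{(v,t)\}$ using only $\mathcal F_{t-\tau}$ and its own earlier observations in $\mathcal C$. It faces the same functions and noise as the real run. The window is *$p$-closed* if some virtual run agrees with the real run outside an event of probability at most $p$. We use three kinds of window.

- **Full:** $\mathcal C$ contains all pairs. This window is $0$-closed.
- **Cone:** $\mathcal C$ contains the pairs with $u\in B(v,t-s)$. This window is $0$-closed, because information travels at most $K$ hops per step.
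- **Solo:** $\mathcal C$ contains the pairs with $u=v$. The virtual run does what $v$ would do on hearing nothing. Here $p$ is the probability that $v$ receives a message in steps $t-\tau+1,\dots,t-1$.

**Lemma 4.** In a $p$-closed window with $\eta\le1/2$ and $\eta^2|\mathcal C|\le1$,

$$\mathbb E\operatorname{gap}_t(x_t^v)\ge c\eta^2-p\eta.$$

**Lemma 5.** Let $\nu>1$. There is a constant $p_0>0$ such that the following hold.

(a) Consider a $(p_0/10)$-closed window with $q:=\eta^{b/(b-1)}\ge\epsilon$. If

$$\eta^2\sum_{(u,s)\in\mathcal C}\big(\mathbb E\operatorname{gap}_s(x_s^u)+q\big)\le2,\tag{7}$$

then $\mathbb E\operatorname{gap}_t(x_t^v)\gtrsim q$.

(b) If $\nu<2$, $d\ge2$, $(\epsilon/N)^\beta\ge\epsilon$ and $t>1/\epsilon$, then $\mathbb E\operatorname{gap}_t(x_t^v)\gtrsim(\epsilon/N)^\beta$ for every $v$.

App. E proves both lemmas.

### 4.3 MAIN RESULTS

**Theorem 1.** For every $\nu\in(0,\infty]$, dimension $d$, connected graph $G$, speed $K\ge1$ and budget $\rho>0$,

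$$\epsilon+\min\Big\{\Big(\frac\epsilon\rho\Big)^{\alpha},\epsilon^{\frac{\alpha}{\alpha+2}}\Big\}\ \lesssim\ R_{\rm ED}(\rho)\ \lesssim\ r_G+\min\Big\{\Big(\frac\epsilon\rho\Big)^{\alpha},\epsilon^\beta\Big\},$$

$$\epsilon+\min\Big\{\frac\epsilon\rho,\sqrt\epsilon\Big\}\ \lesssim\ R_{\rm TD}(\rho)\ \lesssim\ r_G+\min\Big\{\frac\epsilon\rho,\epsilon^\beta\Big\}.$$

In particular, if $\rho\ge\sqrt\epsilon$ and $r_G\le(\epsilon/\rho)^\alpha$, then

$$R_{\rm ED}(\rho)\approx(\epsilon/\rho)^\alpha\qquad\text{and}\qquad R_{\rm TD}(\rho)\approx\epsilon/\rho.$$

**Theorem 2.** Suppose that $\nu\notin(1,2)$, or that both $d\ge2$ and $K\ge\operatorname{diam}G$. Then every algorithm has regret $\gtrsim r_G$, whatever its triggering frequency.

Apps. F and G give the proofs.

**Corollary 1.** The formulas

$$R_{\rm ED}(\rho)\approx r_G+\min\{(\epsilon/\rho)^\alpha,\epsilon^\beta\},\qquad R_{\rm TD}(\rho)\approx r_G+\min\{\epsilon/\rho,\epsilon^\beta\}$$

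hold in each of the following cases:

(a) $\nu\notin(1,2)$, for all $d,G,K,\rho$.

(b) $1<\nu<2$, $K\ge\operatorname{diam}G$, $\rho\ge\sqrt\epsilon$, and either $d\ge2$ or $N\ge\epsilon^{-2}$.

*Proof.* Combine the two theorems. In (a), we have $\alpha/(\alpha+2)=\beta$. For the time-driven bound, use $\beta=1/2$ if $\nu\le1$, and use $\alpha=1$ with $R_{\rm TD}\ge R_{\rm ED}$ if $\nu\ge2$. In (b), every minimum equals its first entry, and $N\ge\epsilon^{-2}$ gives $r_G=\epsilon$. ∎

**Remark 1: Origin of the two transitions.** Informally, there are two reasons to communicate. Distant peaks exchange the lead, and following them to regret $r$ takes frequency $\epsilon r^{-1/2}$. For $\nu>1$, the maximizer also moves within its peak, and following it takes frequency $\epsilon r^{-(2-2/b)}$. The second cost overtakes the first at $\nu=4/3$, and reaches the periodic cost $\epsilon/r$ at $\nu=2$.

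## 5 EXAMPLES AND DISCUSSIONS

### 5.1 EFFECT OF THE KERNEL

For $\nu\ge2$, Corollary 1 gives $R_{\rm ED}\approx R_{\rm TD}$ on every graph and at every budget. For each $\nu<2$, the setting of Table 1 gives the polynomial separation $\epsilon^{\alpha/2}$ versus $\epsilon^{1/2}$.

Table 1: Optimal regret, up to logarithms, for $\rho=\sqrt\epsilon$, $N\ge\epsilon^{-2}$ and $K\ge\operatorname{diam}G$.

| Kernel | Event-driven | Time-driven |
|---|---|---|
| Matérn-1/2 | $\epsilon$ | $\epsilon^{1/2}$ |
| Matérn-3/2 | $\epsilon^{3/4}$ | $\epsilon^{1/2}$ |
| Matérn-5/2, SE | $\epsilon^{1/2}$ | $\epsilon^{1/2}$ |

### 5.2 EFFECT OF THE MAS TOPOLOGY

Table 2 evaluates (2). Its first row is the single-agent special case.

Table 2: Optimal regret, up to logarithms, for $K=1$ and unrestricted frequency.

| Topology | $\nu\le1$ | $\nu\ge2$ |
|---|---|---|
| one agent | $\epsilon^{1/2}$ | $\epsilon^{1/3}$ |
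| path or ring, $N\ge1/\epsilon$ | $\epsilon^{2/3}$ | $\epsilon^{1/2}$ |
| grid of fixed dimension $m$, side $\ge1/\epsilon$ | $\epsilon^{(m+1)/(m+2)}$ | $\epsilon^{(m+1)/(m+3)}$ |
| complete | $\epsilon+(\epsilon/N)^{1/2}$ | $\epsilon+(\epsilon/N)^{1/3}$ |

The Laplacian spectral gap of a path tends to zero as the path grows, yet the regret keeps the same order. Optimal DBO therefore does not need consensus across the whole MAS.

## 6 CONCLUSION

For drifting Matérn and SE objectives, event-driven communication can improve on time-driven communication by a polynomial factor exactly when $\nu<2$. Outside $1<\nu<2$, we have determined the optimal regret up to logarithms on every connected graph and at every budget. Inside that interval, our bounds need not match for $\rho<\sqrt\epsilon$, and the term $r_G$ is not shown to be necessary in general when $d=1$ or $K<\operatorname{diam}G$. DT-DE needs to know the model and the graph, and we claim neither a privacy guarantee nor computational efficiency for it.

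## A NOTATIONS AND STANDARD FACTS

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$ on $\mathcal X$. We use the following standard facts.

- If $\|\phi\|_{\mathcal H}=1$, then $|\phi|\le1$. Moreover, $g=g^\perp+Z\phi$ with $Z\sim\mathcal N(0,1)$ independent of $g^\perp$.
- Every sup-norm neighborhood of a member of $\mathcal H$ has positive probability under $\mathcal{GP}(0,k)$.
- The Matérn spectral density is comparable to $(1+\|\omega\|_2^2)^{-\nu-d/2}$. Hence $\|\phi|_{\mathcal X}\|_{\mathcal H}\le C\|\phi\|_{H^{\nu+d/2}(\mathbb R^d)}$.

By (1), $f_t-f_{t'}$ has covariance $\varsigma^2k$ with $\varsigma^2\le\min\{2,2\epsilon|t-t'|\}$. Call the increment *regular* if $(f_t-f_{t'})/\varsigma$ is regular, or if $t=t'$. In that case,

$$|(f_t-f_{t'})(x)-(f_t-f_{t'})(y)|\le2P\sqrt{\epsilon|t-t'|}\,|x-y|^a+2\epsilon^{20}.\tag{8}$$

## B PROOF OF LEMMA 1

**a. Matérn kernels.** Write $g=\sum_{j\ge0}g^{(j)}$, where $g^{(j)}$ carries the frequencies $2^j-1\le\|\omega\|_2<2^{j+1}-1$. A derivative of $g^{(j)}$ of order $m\le\nu+2$ has standard deviation at most $C2^{j(m-\nu)}$. Its canonical metric is at most $C2^{j(m-\nu)}\min\{1,2^j|x-y|\}$.

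Dudley's entropy bound and the Borell–TIS inequality (Adler & Taylor, 2007) give, with probability at least $1-\epsilon^{20}$,

$$\|\partial^mg^{(j)}\|_\infty\le C2^{j(m-\nu)}\sqrt{j+L}\quad\text{for all }j\text{ and all such derivatives}.$$

For a large constant $C'$, the terms with $j>C'L$ contribute at most $\epsilon^{20}/2$ to $g$, and also to $\nabla g$ if $\nu>1$. There are $O(L)$ other terms. At spatial scale $h$, and up to a factor $C\sqrt L$, each of them has:

- increments at most $2^{-j\nu}\min\{1,2^jh\}\le h^a$;
- gradient increments at most $2^{j(1-\nu)}\min\{1,2^jh\}\le h^{b-1}$, if $\nu>1$;
- distance from $\Pi$ at most $2^{-j\nu}\min\{1,(2^jh)^{\lfloor\nu\rfloor+1}\}\le h^\nu$, using either zero or a Taylor polynomial.

Summing proves (a)–(c).

**b. SE kernel.** With length scale $l$ and independent standard normals $\xi_m$ indexed by multi-indices,

$$g(x)=e^{-\|x\|_2^2/(2l^2)}\sum_m\frac{\xi_mx^m}{l^{\|m\|_1}\sqrt{m!}}.$$

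With probability at least $1-\epsilon^{20}$, all $|\xi_m|\le C\sqrt{L+\|m\|_1}$. Then $g$ extends to an entire function bounded by $C\sqrt L$ on the complex polydisc of radius 4. Cauchy's estimates give (a)–(c). ∎

## C PROOF OF LEMMA 2

**a. Separated cells.** Consider a Matérn kernel and a grid of side $h\ge\epsilon^{10/\nu}/4$. Take a family of closed cells, no two of which touch. By rescaling one smooth bump, choose functions $\phi_i$ with disjoint supports such that $\phi_i=1$ on the $i$th cell.

For integers $m\ge0$, we have $\|\sum c_i\phi_i\|_{H^m}^2\le C_mh^{d-2m}\sum c_i^2$. Hölder's inequality in Fourier space extends this to $m=\nu+d/2$. So, for $\varsigma=ch^\nu$, the map $(c_i)\mapsto\varsigma\sum c_i\phi_i$ is a contraction from $\ell^2$ to $\mathcal H$. Equivalently, $k-\varsigma^2\sum\phi_i\otimes\phi_i$ is positive semidefinite.

We may therefore write $g=g'+\varsigma\sum Z_i\phi_i$, with independent standard normals $Z_i$ that are independent of $g'$. Given $g'$, the cell maxima are $Y_i=\mu_i+\varsigma Z_i$ for fixed numbers $\mu_i$.

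We use a hazard-rate argument, as in anti-concentration bounds for Gaussian maxima (Chernozhukov et al., 2015). Fix $m\ge1$. Condition further on the index set $I$ of the $m$ largest $Y_i$, and on the values of all the others. Let $y$ be the largest of those other values. The variables $Z_i$, $i\in I$, are now independent normals conditioned to exceed $u_i=(y-\mu_i)/\varsigma$. The Mills ratio bound gives

$$\Pr(Z\le u+w\mid Z>u)\le(1+\max\{u,0\})w.$$

If $S_\Delta(g)$ meets $m+1$ cells of the family, then $Z_i\le u_i+\Delta/\varsigma$ for all $i\in I$. Also, $\max_{i\in I}u_i\le\max_iZ_i\le C\sqrt L$ except with probability $\epsilon^{21}$. Hence

$$\Pr\big(S_\Delta(g)\text{ meets at least }m+1\text{ cells of the family}\big)\le\big(C\sqrt L\,\Delta/h^\nu\big)^m+\epsilon^{21}.\tag{9}$$

Split the grid into $2^d$ such families and take $m=\lfloor L^2/2^d\rfloor$. This proves (b).

**b. Part (a) for $\nu\le2$.** We may assume $\ell^\nu\ge\Delta$. Put $h=1/\lceil3/\ell\rceil$, so that points at distance at least $\ell$ lie in non-touching cells. Mark cells independently with probability $1/2$, and keep the marked cells that have no marked neighbor. Any two non-touching cells are both kept with probability at least $4^{-3^d}$. Applying (9) with $m=1$ to the kept family proves the claim.

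**c. Part (a) for $\nu>2$.** Let $e_0(x)=e^{-\|x\|_2^2/(2l^2)}$, where $l$ is the length scale, and let $e_i=x_ie_0$. These functions lie in $\mathcal H$. Since $x_i=e_i/e_0$, we have $\max_{0\le i\le d}|e_i(x)-e_i(y)|\ge c|x-y|$. So it suffices to bound, for a fixed unit vector $\phi\in\mathcal H$, the probability that $\phi$ varies by at least $\theta=c\ell$ on $S_\Delta(g)$.

The function $F(z)=\max(g^\perp+z\phi)$ is convex and 1-Lipschitz. Put $w=4\Delta/\theta$. On the event in question,

$$F(Z+w)+F(Z-w)-2F(Z)\ge w\theta-2\Delta=2\Delta.$$

As a function of $Z$, the left side is nonnegative with Lebesgue integral at most $2w^2$. By Markov's inequality, the probability is at most $w^2/\Delta=16\Delta/\theta^2$. ∎

## D PROOF OF LEMMA 3

An epoch has at most $L^2$ phases. By (3), $U_j\le\epsilon^{-3}$ whenever $\Delta_j\ge\epsilon$.

**a. Choice of $\kappa$.** For the SE kernel, take $\kappa=1$. For a Matérn kernel, $h_j\approx\Delta_j^{1/\nu}$. If $12L\Delta_j>1$, the whole grid has $\lesssim1$ cells. Otherwise, apply Lemma 2(b) with the smallest dyadic $h$ satisfying $h^\nu\ge12L\Delta_j$. Each cell of side $h$ meets $\lesssim1$ cells of side $h_j$.

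So there is $\kappa=L^C$ such that, for each $\Delta_j\ge\epsilon$, the set $S_{12\Delta_j}(f_t)$ meets at most $\kappa$ cells of side $h_j$, except with probability $\epsilon^{20}$.

**b. Good epochs.** Let $\bar f_j$ be the average of $f_t$ over the $m_j$ probes of phase $j$. Call an epoch starting at $t_0$ *good* if both conditions below hold.

1. On $[t_0,t_0+\epsilon^{-3}]$, all $f_t$ and all increments are regular, and the cell counts of part a hold.
2. In every phase, $|W_z-\bar f_j(z)|\le\Delta_j/(2M)$ at every node.

Condition on the history before a phase and on a whole sequence $(f_t)$ satisfying condition 1. Then $W_z-\bar f_j(z)$ is an average of $m_j$ independent centered variables with sub-Gaussian parameter $C\kappa MP$. So condition 2 fails at a given node with probability at most $2e^{-cL^2}$.

By a union bound, for each fixed $t_0$, a bad epoch starts at $t_0$ with probability at most $\epsilon^{13}$.

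In a good epoch, $\bar f_j$ is within $\Delta_j/(2M+2)$ of $\Pi$ on every cell, since it averages functions with this property. By (4),

$$|\hat f_j-\bar f_j|\le\Delta_j\quad\text{on }A_j.\tag{10}$$

**c. Correctness of elimination.** Take a good epoch with last executed phase $J$, and put $I=[t_0,t_0+U_J)$. Since $T_j$ is nondecreasing, short phases come first in every epoch. Hence $I$ contains this epoch and all short phases of the next.

For $i\le J$ and $t,t'\in I$, the oscillation of $f_t-f_{t'}$ on $A_i$ is at most $\Delta_i$. For $i=0$, this follows from $\Delta_0=4P$. For $i\ge1$, it follows from $H_J\le0$ and (8). With (10), the oscillation of $\hat f_i-f_t$ on $A_i$ is at most $3\Delta_i$.

By induction on $i$, rule (6) keeps every maximizer of $f_t$, and keeps only points with gap at most $6\Delta_i$. Thus

$$A_i\subseteq S_{12\Delta_i}(f_t)\qquad(i\le J+1,\ t\in I).\tag{11}$$

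In particular, a good epoch does not end because of the cell count.

**d. Cost of an epoch.** Charge an epoch with its probes, the incumbents of its long phases, and the incumbents of the next epoch's short phases. For a good epoch, (11) bounds the charges per agent as follows.

- The probes of phase $j$ cost at most $12\Delta_jm_j/n\lesssim1/(n\Delta_J)$.
- A long phase has $T_j\le3(m_j/n+\lambda/\Delta_j)$. Its incumbent therefore costs $\lesssim1/(n\Delta_J)+\lambda$ over all its steps.
- The incumbents of the next short phases cost $\lesssim D\Delta_J$.

The total is $\lesssim\Delta_JT_J$. Since $\Delta_JT_J\ge\lambda$, the number of phases is $\lesssim\Delta_JT_J/\lambda$.

Put $\zeta_j=4P\sqrt{\epsilon U_j}$. Let $\Theta_t$ be the maximum of $\epsilon$ and of those $\Delta_j\ge\epsilon$ for which

$$\Delta_i\le\zeta_j\big(\operatorname{diam}S_{12\Delta_i}(f_t)\big)^a\quad\text{for some }i\le j.\tag{12}$$

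This is a fixed function of $f_t$, so its law does not depend on $t$ or on the restart times. The stopping rule and (11) give $\Delta_J\le2\Theta_t$ at every step of a good epoch. Therefore $\Delta_JT_J\le2\sum_{t\in\text{epoch}}\Theta_t$.

A bad epoch is charged for at most $\epsilon^{-3}$ steps, each costing at most $2\|f_t\|_\infty$. By Cauchy–Schwarz, bad epochs add at most $C\epsilon^{-3}\epsilon^{13/2}$ to the regret. They add at most $L^2\epsilon^{13}$ to the phase rate. Both amounts are below $\epsilon$, and boundary epochs vanish in the long-run average. Since $r/\lambda=\epsilon r^{-1/\alpha}\ge\epsilon$, it remains to prove $\mathbb E\Theta_t\lesssim r$.

**e. Expectation of $\Theta_t$.** Fix $j$, and write $\theta=\Delta_j$ and $\zeta=\zeta_j$. Event (12) is impossible unless $\theta\le\zeta$. By Lemma 2(a), its probability is

$$\lesssim\sum_{i\le j}\Delta_i(\zeta/\Delta_i)^{\gamma}\lesssim\theta^{1-\gamma}\zeta^\gamma.$$

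There are $O(L)$ levels, so it suffices to bound $X=\min\{\theta,\theta^{2-\gamma}\zeta^\gamma\}$ when $\theta\le\zeta$. By the definition of $T_j$, one of three cases holds.

1. $\zeta^2\lesssim\epsilon D$. Then $X\le\zeta^2\lesssim r$.
2. $\zeta^2\lesssim\epsilon/(n\theta^2)$. Then $X^{2\gamma-1}\le\theta^{2\gamma-2}\theta^{2-\gamma}\zeta^\gamma\lesssim(\epsilon/n)^{\gamma/2}$. So $X\lesssim(\epsilon/n)^\beta\le r$.
3. $\zeta^2\lesssim\epsilon\lambda/\theta$. Then $\theta\lesssim(\epsilon\lambda)^{1/3}$ and $X\lesssim\theta^{2-3\gamma/2}(\epsilon\lambda)^{\gamma/2}$. If $\gamma\le4/3$, these give $X\lesssim(\epsilon\lambda)^{2/3}$. If $\gamma\ge4/3$, then $X\le\theta$ gives $X^{3\gamma/2-1}\lesssim(\epsilon\lambda)^{\gamma/2}$. Either way, $X\lesssim(\epsilon\lambda)^{\alpha/(\alpha+1)}=r$. ∎

## E PROOFS OF LEMMAS 4 AND 5

Near-ties also govern the finite-armed Brownian bandits of Slivkins & Upfal (2008). Bardou & Thiran (2025) also derive regret from residual posterior variance.

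**a. A hidden Gaussian coordinate.** Fix a window and a virtual run, and put $t_0=t-\tau$. Let $x$ be the virtual query at $(v,t)$. By *data* we mean $\mathcal F_{t_0}$ together with the virtual observations in $\mathcal C$.

For a unit vector $\phi\in\mathcal H$, write $g_s=g_s^\perp+Z_s\phi$ and $Z=\tau^{-1/2}\sum_{t_0<s\le t}Z_s$. By (1),

$$f_s=f_s'+w_sZ\phi,\qquad w_s=\sqrt{\epsilon/\tau}\sum_{i=0}^{s-t_0-1}(1-\epsilon)^{i/2}\qquad(t_0<s\le t).$$

Here $Z\sim\mathcal N(0,1)$ is independent of the $\sigma$-field $\mathcal G$ generated by $\mathcal F_{t_0}$ and all the $f'_s$. Moreover, $w_s\le\eta$ and $w_t\ge\eta/2$.

Each virtual query is a function of earlier data, so the likelihood is that of a fixed design. The posterior is therefore Gaussian, with the fixed-design covariance at the realized queries. Given $\mathcal G$ and the data, $Z$ has precision $1+\sigma^{-2}\sum_{\mathcal C}w_s^2\phi(x_s^u)^2$.

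For a fixed design, revealing $\mathcal G$ can only reduce variances. After rescaling $\phi$, we obtain for $\nu>1$ and every nonzero $\phi\in\mathcal H$

$$\operatorname{Var}(\partial_1f_t(x)\mid\text{data})\ge\frac{c\,\eta^2(\partial_1\phi(x))^2}{\|\phi\|_{\mathcal H}^2+\eta^2\sum_{\mathcal C}\phi(x_s^u)^2}.\tag{13}$$

This is a deterministic inequality about the design. So in (13), $\phi$ may depend on the realized queries.

**b. Proof of Lemma 4.** Fix a nonconstant unit vector $\phi\in\mathcal H$, and put $w=w_t$. Define

$$F(z)=\max(f_t'+wz\phi),\qquad\Gamma=F(1)+F(-1)-2F(0)\in[0,2\eta].$$

In law, $f_t'=g^\perp+Y\phi$ with independent $Y\sim\mathcal N(0,1-w^2)$. The function $\Psi(y)=\mathbb E\max(g^\perp+y\phi)$ is convex. It is not affine, since its slopes at $\pm\infty$ are $\max\phi$ and $\min\phi$. So the measure $\Psi''$ charges some fixed bounded interval. As $w\le1/2$, the density of $Y$ is bounded below within distance 1 of that interval. Hence

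$$\mathbb E\Gamma=\int\mathbb E(w-|Y-y|)_+\,\Psi''(dy)\ge c\eta^2.$$

Given $\mathcal G$ and the data, the gap of $x$ is a nonnegative convex function of $Z$. It differs from $F$ by an affine function, so its second difference at $0$ is $\Gamma$. It is therefore at least $\Gamma/2$ on all of $[1,\infty)$ or on all of $(-\infty,-1]$.

The posterior variance of $Z$ is at least $(1+\sigma^{-2})^{-1}$. Its posterior mean has second moment at most 1 given $\mathcal G$, so it lies in $[-2,2]$ with conditional probability at least $3/4$. In that case both half-lines have posterior probability at least $c$. Thus

$$\mathbb E\min\{\operatorname{gap}_t(x),\eta\}\ge c\,\mathbb E\Gamma\ge c'\eta^2.$$

Replacing $x$ by the real query changes this truncated expectation by at most $p\eta$. ∎

**c. From gradient uncertainty to regret.** Now let $\nu>1$. Let $\mathcal I$ be the event $S_1(f_t)\subseteq[1/4,3/4]^d$, and put $p_0=\Pr(\mathcal I)$. This event contains a neighborhood of a large multiple of the kernel function centered at the middle of $\mathcal X$. So $p_0>0$.

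Suppose that $\mathcal I$ holds, $f_t$ is regular, $h\le1/4$ and $h^b\ge\epsilon^2$. Then

$$\operatorname{gap}_t(x)\le h^b\quad\Longrightarrow\quad|\nabla f_t(y)|\le5Ph^{b-1}\ \text{ whenever }|y-x|\le h.\tag{14}$$

Indeed, moving from $x$ by $h$ along coordinate $i$, in the better direction, gains at least $h|\partial_if_t(x)|-2Ph^b$. This gain is at most $h^b$, so $|\nabla f_t(x)|\le3Ph^{b-1}$. Lemma 1(b) then gives (14).

*Claim.* Let $q=\xi^{b/(b-1)}\in[\epsilon,1]$. Let $\mathcal E$ be an event of probability at least $p_0/2$ on which $\mathcal I$ holds, $f_t$ is regular, and the two runs agree. Suppose that on $\mathcal E\cap\{\operatorname{gap}_t(x)\le q\}$, the posterior standard deviation of $\partial_1f_t(x)$ is at least $\xi/L^{C}$. Then $\mathbb E\operatorname{gap}_t(x_t^v)\gtrsim q$.

To prove this, define $h$ by $h^{b-1}=p_0\xi/(20PL^C)$. Then $h^b\approx q$, $h^b\le q$, and (14) applies. On $\mathcal E\cap\{\operatorname{gap}_t(x)\le h^b\}$, the derivative $\partial_1f_t(x)$ lies within $p_0/4$ posterior standard deviations of zero. Since the posterior is Gaussian, this has probability at most $p_0/4$. So the real gap exceeds $h^b$ with probability at least $p_0/4$, which proves the claim.

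**d. Proof of Lemma 5(a).** Let $x^*$ maximize $f_{t_0}$. Apply Lemma 2(a) at the $O(L)$ levels $2^iq\le2$, $i\ge0$. Except with probability $p_0/10$, it gives

$$|y-x^*|^b\lesssim\operatorname{gap}_{t_0}(y)+q\quad\text{for all }y.$$

Let $\mathcal E$ be the event that this holds together with $\mathcal I$, agreement of the runs, regularity of $f_t$ and of the increments on $[t_0,t]$, and

$$\eta^2\sum_{\mathcal C}(\operatorname{gap}_s(x_s^u)+q)\le20/p_0.$$

By (7), Markov's inequality and Lemma 1, $\Pr(\mathcal E)\ge p_0/2$.

On $\mathcal E$, (8) gives $\operatorname{gap}_{t_0}(y)\le\operatorname{gap}_s(y)+2P\eta|y-x^*|+2\epsilon^{20}$. Young's inequality, with $\eta^{b/(b-1)}=q$, absorbs the middle term. Therefore

$$|y-x^*|^2\le|y-x^*|^b\lesssim\operatorname{gap}_s(y)+q\qquad(t_0<s\le t).$$

If also $\operatorname{gap}_t(x)\le q$, it follows that $\eta^2\sum_{\mathcal C}|x_s^u-x|^2\lesssim1$.

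Take $\phi(y)=\partial_{x_1}k(x,y)$. By stationarity, $\phi(x)=0$, and $\partial_1\phi(x)=\|\phi\|_{\mathcal H}^2$ is a positive constant. Also $|\phi(y)|\le C|y-x|$. By (13), the posterior standard deviation is $\gtrsim\eta$. Apply the claim with $\xi=\eta$. ∎

**e. Proof of Lemma 5(b).** Use the full window with $\tau=\lfloor1/\epsilon\rfloor$, so that $1/2\le\eta\le1$. Define $\ell$ by $\ell^{4\nu-2}=\epsilon/N$. Let $V$ count the pairs $(u,s)\in\mathcal C$ with $|\nabla f_t(x_s^u)|\le5P\ell^{\nu-1}$.

Given $\mathcal F_s$, this gradient is Gaussian with covariance at least $c\epsilon(t-s)$ times the identity. Using two of its coordinates,

$$\mathbb EV\le N\sum_{j=1}^{\tau}\frac{CP^2\ell^{2\nu-2}}{\epsilon j}\lesssim\ell^{-2\nu}.$$

So the event $\mathcal E$ that $\mathcal I$ holds, $f_t$ is regular and $V\le L^C\ell^{-2\nu}$ has probability at least $p_0/2$, for a large $C$. On $\mathcal E\cap\{\operatorname{gap}_t(x)\le\ell^\nu\}$, (14) shows that at most $V$ queries of $\mathcal C$ lie within $\ell$ of $x$.

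Take $\phi(y)=\ell^\nu\phi_0((y-x)/\ell)$, where $\phi_0$ is smooth, supported in $[-1,1]^d$, and has $\partial_1\phi_0(0)=1$. Then $\|\phi\|_{\mathcal H}\le C$ and $\sum_{\mathcal C}\phi(x_s^u)^2\lesssim1$. By (13), the posterior standard deviation is $\gtrsim\ell^{\nu-1}$. The claim, with $\xi=\ell^{\nu-1}$, gives an expected gap $\gtrsim\ell^\nu=(\epsilon/N)^\beta$. ∎

## F PROOF OF THEOREM 1

**a. Lower bounds.** Lemma 4 with $\tau=1$ and $\mathcal C=\emptyset$ gives

$$\mathbb E\operatorname{gap}_t(x_t^v)\ge c\epsilon\qquad(t\ge2).\tag{15}$$

This covers every case below in which the chosen $\tau$ is zero or $q<\epsilon$.

Take an algorithm with regret $R$ and frequency at most $\rho$, and use solo windows. A message falls in at most $\tau$ windows of its receiver. So, for large $T$, the average of $p$ over all $v$ and $\tau<t\le T$ is at most $2\rho\tau$.

*Time-driven algorithms.* Take $\tau=\lfloor\min\{1/(4\rho),\epsilon^{-1/2}\}\rfloor$ and condition on the seed. This fixes the schedule without changing the law of the functions or the noise. On average, at least half of the windows contain no message and are then $0$-closed. Lemma 4 gives $R\ge c\epsilon\tau$, as required.

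*All algorithms, $\nu\le4/3$.* For $\tau\le\epsilon^{-1/2}$, averaging Lemma 4 gives

$$R\ge c\epsilon\tau-2\rho\tau\sqrt{\epsilon\tau}.$$

Choose $\tau=\lfloor\min\{c^2\epsilon/(16\rho^2),\epsilon^{-1/2}\}\rfloor$. Then $R\ge c\epsilon\tau/2$, which is of order $\min\{(\epsilon/\rho)^2,\sqrt\epsilon\}$.

*All algorithms, $\nu>4/3$.* Here $q=(\epsilon\tau)^\alpha$. Choose

$$\tau=\big\lfloor c\min\{1/\rho,\ \epsilon^{-(\alpha+1)/(\alpha+2)}\}\big\rfloor,$$

with $c$ so small that $2\rho\tau\le p_0/40$ and $\epsilon\tau^2q\le1/4$. Then $q$ has the order of the claimed bound, so we may assume $R<q$.

For large $T$, the left side of (7) then has average at most $2\epsilon\tau^2q\le1/2$. By Markov's inequality, at least half of the windows satisfy both (7) and $p\le p_0/10$. Lemma 5(a) gives $R\gtrsim q$.

**b. Upper bounds.** With $n=D=1$, Lemma 3 gives regret $\lesssim\epsilon^\beta$ without any messages. So we may assume that the relevant minimum equals its first entry. We use centers and followers, in the spirit of Bar-On & Mansour (2019).

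Scan the agents by increasing $\tau_v$. Make $v$ a center if no earlier center lies within $4K\tau_v$ hops. Assign each agent $v$ to its nearest center $o(v)$, breaking ties by a fixed order. Shortest paths to a center then stay within its class.

By construction, $\operatorname{dist}(v,o(v))\le4K\tau_v$. Hence $B(o(v),5\tau_v)\supseteq B(v,\tau_v)$, and (2) gives

$$\tau_{o(v)}\le5\tau_v.\tag{16}$$

Distinct centers $o,o'$ are more than $4K\max\{\tau_o,\tau_{o'}\}$ hops apart. So $B(o,\tau_o)$ lies in the class of $o$.

This ball runs DT-DE on a breadth-first tree, with parameters $D_o\ge2\tau_o$ and $r_o\in[\epsilon D_o,1]$ chosen below. Condition (3) follows from (2). At the start of each phase, the incumbent is forwarded along a shortest-path tree to the whole class. In total, a phase uses at most three messages per member of the class.

A member $v$ outside the ball queries $\bar x_t$ at time $t+4\tau_v$. Put $\mu=\mathbb E\max f_1$. By (1), for every delay $e$,

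$$\mathbb E\operatorname{gap}_{t+e}(\bar x_t)=\mu-(1-\epsilon)^{e/2}\,\mathbb Ef_t(\bar x_t)\le\epsilon e\mu+\mathbb E\operatorname{gap}_t(\bar x_t).$$

By Lemma 3, the overall regret is $\lesssim N^{-1}\sum_v(r_{o(v)}+\epsilon\tau_v)$.

*Event-driven.* Take $D_o=2\tau_o$ and $r_o=\max\{\epsilon D_o,L^C(\epsilon/\rho)^\alpha\}$. For a large $C$, Lemma 3 bounds each phase rate by $\rho/3$.

*Time-driven.* Take $D_o=\max\{2\tau_o,\lceil3/\rho\rceil\}$ and $r_o=\epsilon D_o$. All phase lengths are multiples of $D_o$. So the sums and the forwarding can be run every $D_o$ steps, with dummy contents when they are not needed. This fixed schedule has frequency at most $\rho$.

In both cases $r_o\le1$ for small $\epsilon$, and (16) gives the stated regret. ∎

## G PROOF OF THEOREM 2

Take $T$ large, and let $R_v=T^{-1}\sum_{t\le T}\mathbb E\operatorname{gap}_t(x_t^v)$. By (15), $R_v\ge c\epsilon\tau_v$ when $\tau_v\le2$. For the other agents, put $\tau_v'=\lfloor(\tau_v-1)/2\rfloor$, so that

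$$2\tau_v'<\tau_v\le4\tau_v'.$$

In parts a and b, we use cone windows of length $\tau_v'$. They satisfy $|\mathcal C|\le\tau_v'|B(v,\tau_v')|$.

**a. The case $\nu\le1$.** Here $\beta=1/2$, so (2) gives $\epsilon\tau^2|B(v,\tau)|<1$ for $1\le\tau<\tau_v$. Lemma 4 applies with $p=0$, and gives $R_v\ge c\epsilon\tau_v$ for every agent.

**b. The case $\nu\ge2$.** Here $\beta=1/3$ and $q=\epsilon\tau'_v$. By (2),

$$\epsilon^2\tau^3|B(v,\tau)|<1\qquad(1\le\tau<\tau_v).\tag{17}$$

So the terms $q$ contribute at most 1 to (7). Call $v$ *heavy* if

$$\epsilon(\tau_v')^2\sum_{u\in B(v,\tau_v')}R_u>1/4.$$

If $v$ is not heavy, the gap terms in (7) exceed 1 for at most $T/4$ values of $t$. Lemma 5(a) then gives $R_v\gtrsim\epsilon\tau_v$.

A heavy agent may profit from its neighbors' exploration, so we charge those neighbors. Scan the heavy agents by decreasing $\tau_v$. Select $v$ if $B(v,\tau_v')$ is disjoint from all previously selected balls. Every heavy $u$ can then be assigned to a selected $v$ with $\tau_u\le\tau_v$ and $u\in B(v,2\tau_v')$. By (17),

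$$\sum_{u\text{ assigned to }v}\epsilon\tau_u\le4\epsilon\tau_v'\,|B(v,2\tau_v')|\le\frac1{2\epsilon(\tau_v')^2}\le2\sum_{u\in B(v,\tau_v')}R_u.$$

The selected balls are disjoint, so $\sum_{u\text{ heavy}}\epsilon\tau_u\le2\sum_uR_u$. Adding the remaining agents gives $Nr_G\lesssim\sum_uR_u$.

**c. The case $1<\nu<2$, $d\ge2$, $K\ge\operatorname{diam}G$.** Here $r_G\le\epsilon+(\epsilon/N)^\beta$. The bound follows from (15) and Lemma 5(b). ∎
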